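# Generic exhaustiveness of iterated inverse regression under normal mixtures, without fitting the mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse regression for clustered predictors has relied on a fitted mixture model and on a coverage condition that guarantees exhaustiveness. We show that, generically, neither is needed. The predictor is a normal mixture whose means and covariance matrices are bounded and span spaces of bounded dimension, with the covariances uniformly nondegenerate. The clusters may overlap and differ in shape. The link is bounded and need only be smooth, or have a smooth jump, near $d$ points with independent normals. We iterate sliced inverse regression, each round conditioning on the directions already found. For every $d$-dimensional central subspace and almost every affine parametrization of the index, the closed span of these directions contains the central subspace. This gives a polynomial-time estimator with error $C(p/n)^{1/2}$, outside a set of parametrizations of prescribed small probability. The constant $C$ is not explicit, but it is free of $p$ and uniform over mixtures and over compact classes of such links. The exceptional set cannot be removed. For some $q$-component mixtures, statistical query algorithms need exponentially many queries or a precision equivalent to $p^{\Omega(q)}$ observations, at every intercept, although inverse regression within the clusters is exhaustive.

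## 1. Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a few linear combinations $\beta^{\mathsf T}X$, given which the response $Y$ is independent of $X$. The smallest such column space $\mathcal S(\beta)$ is the central subspace (Cook, 1998). We denote its dimension by $d$. Sliced inverse regression (SIR; Li, 1991) estimates it from the vectors $E\{Xh_j(Y)\}$, where $h_1,\dots,h_H$ are slice indicators. Two conditions are involved. Linearity of $E(X\mid\beta^{\mathsf T}X)$ keeps the standardized vectors inside the central subspace, and a coverage condition says that they span it.

Clustered predictors violate linearity. The general remedies are local smoothing (Xia et al., 2002), which deteriorates quickly with $p$, and estimating equations (Li and Dong, 2009; Ma and Zhu, 2012), which require a nonconvex search in $\mathbb R^{p\times d}$. Luo and Guo (2023) instead fit a mixture to $X$ and perform inverse regression within its components. They argue informally that this also supplies coverage with probability one, if there are enough components and the index has a continuous prior. They identify the mixture fit as a main limitation. In high dimension they use the method of Cai, Ma and Zhang (2019), which needs a known number of separated components, a common covariance and sparse discriminant directions.

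Both difficulties have computational roots. A normal mixture can be hard to distinguish from one normal distribution (Diakonikolas, Kane and Stewart, 2017). Even for normal $X$, there are links for which broad classes of efficient algorithms need $p^{k/2}$ observations, with $k$ arbitrarily large (Damian et al., 2024; Damian, Lee and Bruna, 2025). Positive results therefore usually restrict the link (Chen and Meka, 2020; Diakonikolas et al., 2025; Diakonikolas, Kane and Ma, 2026). The exception closest to our work is Cornacchia, Mikulincer and Mossel (2025). Using analyticity, they show that a random shift makes a Lipschitz single-index model easy when $X$ is standard normal, and they leave the general multi-index case open.

In this paper we prove a generic exhaustiveness theorem for multi-index models under normal mixtures, for a procedure that never estimates the mixture. Write
$$
E\{h(Y)\mid X\}=g(a+A\beta^{\mathsf T}X),\qquad \beta^{\mathsf T}\beta=I_d, \tag{1}
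$$
where $h=(h_1,\dots,h_H)$ and $|h_j|\le1$. The mixture, the link $g$ and the subspace $\mathcal S(\beta)$ are arbitrary within the classes of Section 2. Only the $d^2+d$ numbers $\theta=(a,A)$ are generic, and they do not move the subspace. This differs from the uniform prior on directions in Hall and Li (1993), under which the index is nearly orthogonal to any fixed cluster means.

We show that, for most $\theta$, a number of rounds of SIR that does not depend on $p$ nearly captures $\mathcal S(\beta)$. A local correction then attains the rate $(p/n)^{1/2}$. A binary response is allowed for any $d$, and second-order methods are not needed. We also show that, unlike in the normal single-index case, a random shift alone does not suffice.

Section 2 states the assumptions. Section 3 proves exhaustiveness in the population, and Section 4 makes it uniform in $p$ and constructs the estimator. Section 5 treats the exceptional set. Throughout, $d$ and $H$ are fixed and known.

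## 2. Preliminaries on the predictor and the link

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $P_B$ for the orthogonal projection onto $\mathcal S(B)$, and $T=\beta^{\mathsf T}X$. The parameter set is $\Theta=\{(a,A):\det A\ne0\}$. It has two connected components.

We say that $X\in\mathcal M(q,K)$ if there is a latent variable $W$ such that
$$
X\mid W\sim N(\mu_W,\Sigma_W),\qquad \|\mu_W\|\le K,\qquad K^{-1}I\preceq\Sigma_W\preceq KI, \tag{2}
$$
and the means and the covariances each span a linear space of dimension at most $q$. This includes every $q$-component mixture obeying (2), with no lower bound on weights or separation. It also allows infinitely many clusters, for example centers along a planar curve.

To obtain bounds free of $p$, we also allow $\mathbb R^p$ to be replaced by a separable Hilbert space $\mathcal H$. Then $v\mapsto v^{\mathsf T}X$ is, given $W$, a Gaussian process with mean $\mu_W$ and covariance operator $\Sigma_W$. For square integrable $F$, the vector $E(XF)\in\mathcal H$ is defined by $v^{\mathsf T}E(XF)=E(v^{\mathsf T}X\,F)$.

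A *link* is a measurable map $g:\mathbb R^d\to[-1,1]^H$. Suppose that, almost everywhere near a point $y$, some coordinate has the form
$$
g_j=g^-+(g^+-g^-)\,1\{\gamma>0\},\qquad g^+,g^-,\gamma\in C^1. \tag{3}
$$
We call $y$ a *regular point with normal* $\mathsf n\neq0$ in either of two cases:

- (smooth) $g^+=g^-$ and $\mathsf n=\nabla g^-(y)$;
- (jump) $\gamma(y)=0$, $g^+(y)\ne g^-(y)$ and $\mathsf n=\nabla\gamma(y)$.

The link is *regular* if its normals span $\mathbb R^d$. Only measurability is required away from $d$ points.

A regular link is not constant along any direction. Hence $\mathcal S(\beta)$ is identified by (1), and it is the central subspace whenever $Y$ is independent of $X$ given $T$. Conversely, suppose $g$ is not constant along any direction. If $g$ is $C^1$, or agrees with a $C^1$ function on each cell of a finite polyhedral partition, then it is regular, because its distributional gradient takes values in the span of its normals. Examples are parities, intersections of half-spaces, and bounded smooth transforms of ReLU networks.

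We will use Stein's identity for rough links. Let $F=\prod_{l\le m}v_l^{\mathsf T}X$ be a monomial, let $F_{-l}$ omit its $l$th factor, and let $f_W$ be the density of $T$ given $W$. For bounded measurable $G$, put
$$
c_W(G,F)=-\int G(t)\,\nabla\{f_W(t)E(F\mid T=t,W)\}\,dt .
$$
For smooth $G$ this is $E\{F\nabla G(T)\mid W\}$. Gaussian integration by parts and approximation of $G$ give
$$
E\{XG(T)F\mid W\}=\mu_WE\{G(T)F\mid W\}+\sum_l\Sigma_Wv_lE\{G(T)F_{-l}\mid W\}+\Sigma_W\beta\,c_W(G,F). \tag{4}
$$

## 3. Iterating SIR under a normal mixture

Set $h_0=g_0=1$ and let $\mathcal V_0$ be empty. Define the finite lists
$$
\mathcal V_k(\theta)=\Big(E\Big\{Xh_j(Y)\prod_{l=1}^m v_l^{\mathsf T}X\Big\}:\ 0\le j\le H,\ 0\le m<k,\ v_l\in\mathcal V_{k-1}(\theta)\Big). \tag{5}
$$
The first round is SIR. Later rounds are SIR with the directions already found appended to the response. The lists are nested, and their lengths depend only on $k$ and $H$. Let $V(\theta)$ be the linear span of their union. We call $\theta$ *covered* if $\mathcal S(\beta)\subseteq\overline{V(\theta)}$.

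Conditioning on recovered directions is familiar for normal $X$ (Chen and Meka, 2020; Diakonikolas et al., 2025; Damian, Lee and Bruna, 2025). The terms with $j=0$ and $m=1$ form a Krylov sequence, as in Cook, Li and Chiaromonte (2007). For a mixture, the vectors (5) generally leave the central subspace and $V(\theta)$ can be infinite-dimensional. We accept the extra directions and remove them in Section 4.

**Theorem 1.** *Let $X\in\mathcal M(q,K)$, in $\mathbb R^p$ or in $\mathcal H$, and let (1) hold with a regular link. Then Lebesgue almost every $\theta\in\Theta$ is covered.*

The proof has two parts. We show that coverage on an open set forces coverage almost everywhere. We then find such an open set where $A$ is nearly singular.

Fix vectors $u_1,\dots,u_q$ spanning the means and symmetric operators $S_1,\dots,S_q$ spanning the covariances. A *word* is a vector $S_{i_1}\cdots S_{i_m}u$, where $m\geq0$ and $u$ is some $u_i$ or a column of $\beta$.

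**Lemma 1.** *(i) Each member of $\mathcal V_k(\theta)$ is a linear combination of a fixed finite set of words, with coefficients real-analytic in $\theta$.*

*(ii) Let $\mathcal F$ be generated by $\{v^{\mathsf T}X:v\in\overline{V(\theta)}\}$. If $w\perp V(\theta)$, then*
$$
E\{w^{\mathsf T}X\,g_j(a+AT)\mid\mathcal F\}=0,\qquad 0\le j\le H. \tag{6}
$$

*Proof.* Apply (4) with $G(t)=g_j(a+At)$ and use induction on $k$. By multilinearity, the $v_l$ may be taken to be fixed words. Each new coefficient then has the form
$$
\int g_j(a+At)\rho(t)\,dt=|\det A|^{-1}\int g_j(y)\rho\{A^{-1}(y-a)\}\,dy,
$$
where $\rho$ averages polynomials times nondegenerate normal densities over a compact parameter set. The right side extends holomorphically near each real $\theta$. This proves (i).

By (5), $w^{\mathsf T}Xg_j(a+AT)$ is orthogonal to all polynomials in the variables $v^{\mathsf T}X$, $v\in V(\theta)$. These variables have sub-Gaussian tails, so their polynomials are dense in $L^2(\mathcal F)$. This proves (ii). ∎

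For fixed finite $p$, part (i) already spreads coverage from an open set, since coverage is then a comparison of ranks. That argument gives nothing uniform in $p$. In $\mathcal H$, a vector can lie in the closed span of an analytic family on one open set of parameters and outside it on another. The next lemma uses the mixture structure to exclude this.

**Lemma 2.** *Suppose $g$ is not constant along any direction. If the covered parameters contain a nonempty open subset of a component of $\Theta$, then almost every point of that component is covered.*

*Proof.* *Step 1: reduction.* Let $\mathcal H_0$ be the smallest closed subspace that contains $\mathcal S(\beta)$ and contains $E(XF)$ for every monomial $F$ in its own directions. As in Lemma 1(ii), $w^{\mathsf T}X$ has conditional mean zero given these directions whenever $w\perp\mathcal H_0$. Hence $V(\theta)\subseteq\mathcal H_0$ for all $\theta$. The restriction of $X$ to $\mathcal H_0$ is again in $\mathcal M(q,K)$, so we may assume $\mathcal H=\mathcal H_0$. Then $V(\theta)$ is dense in $\mathcal H$ for every covered $\theta$.

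This yields a *transfer principle*. Consider a family of continuous polynomial maps $\Lambda_\theta(v_1,\dots,v_m)$, analytic in $\theta$, with values in one finite-dimensional space. For almost every $\theta$, their values on $V(\theta)$ and their values on $\mathcal H$ have the same span. Indeed, by Lemma 1(i), both spans are generated by analytic functions of $\theta$, so both have constant dimension off a null set. One contains the other, and they agree on the open set where $V(\theta)$ is dense.

*Step 2: generic properties.* In the span of the covariances, choose a basis $S'_1,\dots,S'_b$ of a complement to the finite-rank operators. Let $\mathcal U$ be a finite-dimensional space containing the means and the ranges of those finite-rank operators. Let $\omega\in\mathbb R^b$ be the coordinates of $\Sigma_W$ along the $S'_i$. Then $\omega$ is bounded, and
$$
\kappa_\omega(\xi):=\log E(e^{\xi^{\mathsf T}X}\mid\omega)=\tfrac12\sum_i\omega_i\,\xi^{\mathsf T}S'_i\xi+k_\omega(P_{\mathcal U}\xi)
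$$
with $k_\omega$ analytic. The operators $C_\omega=\operatorname{var}(X\mid\omega)=\nabla^2\kappa_\omega(0)$ lie in a fixed finite-dimensional space and satisfy $C_\omega\succeq K^{-1}I$.

We use an observation of Amitsur (1965). If no nonzero combination of linear maps $L_1,\dots,L_b$ has finite rank, then for each finite-dimensional subspace $E_0$ of their target there is $\xi$ with $L_1\xi,\dots,L_b\xi$ independent modulo $E_0$. To see this, work modulo $E_0$ and choose $\xi$ to maximize the rank of these vectors. If $L\xi=0$ for a nonzero combination $L$, then $L\xi'\in\operatorname{span}(L_i\xi)$ for every $\xi'$, since otherwise $\xi+t\xi'$ would give a larger rank for small $t\neq0$. Thus $L$ has finite rank, a contradiction.

For almost every $\theta$, the space $V=V(\theta)$ has the following properties, where $G_j(t)=g_j(a+At)$.

(a) $P_{\mathcal U}V=\mathcal U$.

(b) No nonzero combination of the $S'_i$ has finite rank as a bilinear form on $V$.

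(c) The tensors $E\{C_\omega\otimes c_W(G_j,F)\}$, $1\le j\le H$, have the same span whether the monomial $F$ uses directions in $V$ or in $\mathcal H$.

Properties (a) and (c) are instances of the transfer principle. For (b), the observation gives, for each $N$, vectors $v_1,\dots,v_N\in\mathcal H$ with all $S'_iv_l$ independent. The $bN\times bN$ determinant with entries $v_r'^{\mathsf T}S'_iv_l$ is therefore a nonzero polynomial in $(v,v')$. By transfer it is nonzero on $V$, so every nonzero combination has rank at least $N$ there.

*Step 3: a Stein identity orthogonal to $V$.* Fix such a $\theta$ and let $w\perp V$. By (6) with $j=0$,
$$
E\{\partial_w\kappa_\omega(\xi)\,e^{\kappa_\omega(\xi)}\}=0,\qquad \xi\in V. \tag{7}
$$
Both $\partial_w\kappa_\omega(\xi)$ and $k_\omega(P_{\mathcal U}\xi)$ depend on $\xi$ only through the linear map
$$
\ell(\xi)=(P_{\mathcal U}\xi,\ w^{\mathsf T}S'_1\xi,\dots,w^{\mathsf T}S'_b\xi).
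$$
By (b) and Amitsur's observation, the map $\xi\mapsto(\ell(\xi),(\xi^{\mathsf T}S'_i\xi)_i)$ from $V$ to $\ell(V)\times\mathbb R^b$ has a surjective derivative somewhere. Its image thus contains an open set. With $\ell(\xi)$ held fixed, (7) says that a Laplace transform in $\omega$ vanishes on an open set. By uniqueness of Laplace transforms and analyticity in $\ell$, almost every $\omega$ satisfies $\partial_w\kappa_\omega=0$ on $V$.

It follows that $w^{\mathsf T}\nabla k_\omega(P_{\mathcal U}\xi)$ is linear in $\xi\in V$. By (a), $w^{\mathsf T}\nabla k_\omega$ is linear on $\mathcal U$. Hence $\partial_w\kappa_\omega$ is linear on all of $\mathcal H$, and
$$
\partial_w\kappa_\omega(\xi)=\xi^{\mathsf T}C_\omega w\quad(\xi\in\mathcal H),\qquad C_\omega w\perp V. \tag{8}
$$
The first relation is the transform of the identity $E\{w^{\mathsf T}X\,\phi(X)\mid\omega\}=E\{\partial_{C_\omega w}\phi(X)\mid\omega\}$. Apply it to $\phi=G_j(T)F$, with $F$ a monomial in directions of $V$, after approximating $G_j$ by smooth functions. The derivative of $F$ vanishes by the second relation. So (6) gives
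$$
E\{(\beta^{\mathsf T}C_\omega w)^{\mathsf T}c_W(G_j,F)\}=0. \tag{9}
$$

*Step 4: positivity.* By (c), equation (9) holds for all monomials, and in particular for all polynomials in $T$. Let $Q$ project onto $V^\perp$, and let $w$ run over the columns of $Q\beta$. By (8), $\beta^{\mathsf T}C_\omega Q\beta=(Q\beta)^{\mathsf T}C_\omega Q\beta$. Put
$$
M(t)=E\{f_W(t)(Q\beta)^{\mathsf T}C_\omega Q\beta\}.
$$
Then (9) says that the distribution $M\nabla G_j$ annihilates all polynomials. Its Fourier transform is entire, because $M$ and its derivatives have Gaussian decay. Therefore $M\nabla G_j=0$.

The symmetric matrix $M(t)$ is smooth and has the constant kernel $\ker(Q\beta)$. Multiplying by its pseudoinverse shows that every $G_j$ is constant along $\{\ker(Q\beta)\}^\perp$. The assumption on $g$ forces $Q\beta=0$. ∎

To find an open set of covered parameters, we flatten the index onto a hyperplane that still sees all $d$ normals.

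**Lemma 3.** *Let $g$ be regular and $d\ge2$. After an affine change of coordinates $y=(y',y_d)$, the hyperplane $\{y_d=0\}$ contains $d$ regular points whose normals are independent and not perpendicular to it. Moreover, $g^0(y')=g(y',0)$ is a regular link on $\mathbb R^{d-1}$, and $g(y',\epsilon y_d)\to g^0(y')$ in $L^1_{\rm loc}(\mathbb R^d)$ as $\epsilon\to0$.*

*Proof.* Take regular points $y_1,\dots,y_d$ with independent normals $\mathsf n_1,\dots,\mathsf n_d$. We can arrange that, for each $l$, some $m$ has $\mathsf n_l^{\mathsf T}(y_m-y_l)\ne0$. Indeed, for $m\ne l$, the point $y_m$ can move within an open set or along a hypersurface with normal $\mathsf n_m$. In either case it can move in a direction not orthogonal to $\mathsf n_l$. Small moves preserve independence and the inequalities already obtained.

Take a hyperplane through these $d$ points. No $\mathsf n_l$ is perpendicular to it, so all nearby parallel hyperplanes contain regular points with nearby normals. For almost every one of these hyperplanes, (3) holds almost everywhere on it near those points, by Fubini's theorem. The stated convergence also holds for almost every one, by Lebesgue's differentiation theorem for $L^1$-valued functions. Choose a hyperplane with both properties. The tangential parts of the $d$ normals are normals of $g^0$, and they span $\mathbb R^{d-1}$. ∎

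*Proof of Theorem 1.* We use induction on $d$. By Lemma 2, it suffices to show that the uncovered parameters are not dense in either component of $\Theta$. Suppose they are dense in one. By (2), we may write $X=X^0+K^{-1/2}Z$, where $Z$ is standard normal and independent of $(X^0,W)$.

*Step 1: a flattening sequence.* If $d=1$, translate the link so that $0$ is a regular point, and put $\tilde\theta=(0,\pm1)$. If $d\ge2$, use the coordinates of Lemma 3. By induction, choose $(a',A')$ covered for the link $g^0$ and the first $d-1$ columns $\beta'$ of $\beta$. Put $\tilde\theta=((a',0),\operatorname{diag}(A',\pm1))$. In both cases the sign selects the component.

Let $D_i=\operatorname{diag}(1,\dots,1,1/i)$. By density there are $(\tilde a_i,\tilde A_i)\to\tilde\theta$ such that $\theta_i=(a_i,A_i)=(D_i\tilde a_i,D_i\tilde A_i)$ is uncovered. Let $Q_i$ project onto $V(\theta_i)^\perp$, and set
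$$
B_i=\beta A_i^{\mathsf T},\qquad U_i=a_i+B_i^{\mathsf T}X,\qquad \eta_i=\|Q_iB_i\|>0 .
$$

We claim that $\eta_i\to0$. For $d=1$ this holds because $B_i\to0$. For $d\ge2$, we have $B_i\to B_\infty=(\beta'A'^{\mathsf T},0)$. The densities of $\tilde a_i+\tilde A_iT$ have a common Gaussian envelope. Lemma 3 and approximation of $g^0$ by continuous functions then give $g(U_i)\to g^0(a'+A'\beta'^{\mathsf T}X)$ in probability. So each vector in (5) converges to its counterpart in the $(d-1)$-index model. That model is covered, whence $Q_iB_\infty\to0$ and the claim follows.

Put
$$
\Delta_i=Q_iB_i/\eta_i,\qquad R_i=\Delta_i^{\mathsf T}X,\qquad L_i=U_i-\eta_iR_i .
$$
The vector $L_i$ uses only directions in $\overline{V(\theta_i)}$. Consequently $\Delta_i^{\mathsf T}Z$ is independent of $(L_i,X^0,W)$, and
$$
\operatorname{var}(R_i\mid L_i,W)\succeq K^{-1}\Delta_i^{\mathsf T}\Delta_i. \tag{10}
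$$

Fix one of the chosen regular points $y$, with normal $\mathsf n$. Extend (3) from a small ball around $y$ to a function $\tilde g$ on $\mathbb R^d$, keeping $g^\pm$ and their gradients bounded. In the jump case, we keep $\nabla\gamma$ everywhere as close to $\mathsf n$ as we wish by shrinking the ball. Let $\psi$ be continuous and supported in the concentric ball of half the radius. Using (6) for $g_j$ and for $g_0$,
$$
E\big[R_i\psi(L_i)\{\tilde g(L_i+\eta_iR_i)-\tilde g(L_i)\}\big]=O(\eta_i^2). \tag{11}
$$
The error comes only from the event that $\eta_i\|R_i\|$ exceeds half the radius.

*Step 2: the case $d=1$.* Take $0\le\psi\le1$ with $\psi=1$ near $0$. Note that $L_i\to0$ in probability. At a smooth point, the left side of (11) divided by $\eta_i$ equals $\tilde g'(0)ER_i^2+o(1)$. This contradicts (10).

At a jump, $\tilde g$ is a Lipschitz function plus a nonzero multiple of a step at $0$. Let $\mathcal E_i$ be the event that the step takes different values at $L_i$ and $U_i$. Then (11) gives
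$$
E\{|R_i|\psi(L_i)1_{\mathcal E_i}\}=O(\eta_i). \tag{12}
$$
Write $R_i=R_i^0+K^{-1/2}z$ with $z=\Delta_i^{\mathsf T}Z$. The numbers $i\eta_i$ are bounded. Given $W$, the variable $iU_i$ is normal, with bounded mean and with variance bounded above and below. So $|U_i|\le\eta_i$ has probability at least $c\,i\eta_i$. Given this event, $R_i$ and $z$ have bounded second moments. Hence, for a large constant $C$,
$$
\Pr(|L_i|\le C\eta_i,\ |R_i^0|\le C)\ge c'\,i\eta_i .
$$
This last event is independent of $z$. Given it, with probability bounded below, $z$ is large enough and of the right sign for $\mathcal E_i$ and $|R_i|\ge1$ to hold. The left side of (12) is therefore at least $c''\,i\eta_i$ for large $i$, a contradiction.

*Step 3: the case $d\ge2$.* Pass to a subsequence on which $\Delta_i^{\mathsf T}\Delta_i\to\Xi$, so that $\operatorname{tr}\Xi=1$. We show that $\Xi\mathsf n=0$.

Since $\mathsf n$ has a nonzero tangential part, there is a unit vector $u\in\mathcal S(B_\infty)$ such that $v=K^{-1/2}B_\infty^{\mathsf T}u$ satisfies $v^{\mathsf T}\mathsf n>0$. In the jump case, we arrange that $v^{\mathsf T}\nabla\gamma$ is bounded below by a positive constant. Let $\bar u_i$ be the normalization of $u-Q_iu$, and put $z=\bar u_i^{\mathsf T}Z$. Then $L_i=L_i^0+zv_i$, where $v_i\to v$ and $z$ is independent of $(L_i^0,R_i)$.

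With $\varphi$ the standard normal density, define
$$
J(l,r,\bar v)=\int\psi(l+z\bar v)\,\tilde g(l+z\bar v+r)\,\varphi(z)\,dz .
$$
For $\bar v$ near $v$, the gradient $\nabla_rJ$ exists and is bounded and jointly continuous. In the jump case this holds because each line in direction $\bar v$ meets $\{\gamma=0\}$ once and transversally, at a point given by the implicit function theorem.

Given $W$, the vector $(L_i^0,R_i)$ is normal, with parameters affine in $(\mu_W,\Sigma_W)$. These pairs range in a finite-dimensional space, so the parameters converge uniformly along a further subsequence. Call the limit $(L^0,R)$. Then $L^0+zv=(L',0)$, where $L'$ has a nondegenerate normal density $f'_W$ given $W$. Dividing (11) by $\eta_i$ and taking the limit gives
$$
E\{RR^{\mathsf T}\nabla_rJ(L^0,0,v)\}=0 .
$$
Let $N(y')=E\{f'_W(y')E(RR^{\mathsf T}\mid L'=y',W)\}$. By Fubini's theorem along lines parallel to $v$, the last equation reads
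$$
\int\psi\,N\nabla g^{\pm}\,dy'+\int_{\{\gamma=0\}}\psi\,(g^+-g^-)\frac{N\nabla\gamma}{\|\nabla_{y'}\gamma\|}\,d\sigma=0 .
$$
Both integrals are taken within the hyperplane. The sign $\pm$ is that of $\gamma$, and $\sigma$ is surface measure, or counting measure if $d=2$. The second term is absent at a smooth point.

Since $\psi$ is arbitrary, the absolutely continuous and singular parts vanish separately. By continuity, $N\mathsf n=0$ at our regular point. By (10), $N(y')\succeq K^{-1}E\{f'_W(y')\}\,\Xi$, so $\Xi\mathsf n=0$. This holds for $d$ independent normals, contradicting $\operatorname{tr}\Xi=1$. ∎

Theorem 1 has content even for $X\sim N(0,I_p)$, where (4) keeps $V(\theta)$ inside $\mathcal S(\beta)$. In the terminology of Damian, Lee and Bruna (2025), a Gaussian multi-index model with a regular link has generative leap exponent one for almost every $\theta$. The matrix $A$ is needed for this. If $g$ is radial, $A=I_d$ and $d\ge2$, then symmetry confines $V(\theta)$ to $\mathcal S(\beta a)$ for every $a$.

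## 4. Estimation under the high-dimensional settings

Let $\nu$ be any absolutely continuous probability measure on $\Theta$, for instance the uniform distribution on a very small ball. Let $\mathcal G$ be a class of regular links that is compact in $L^1_{\rm loc}$. Any single regular link forms such a class. So do all links with $K$-Lipschitz gradients and $\sum_j\int_{\|y\|\le1}\nabla g_j\nabla g_j^{\mathsf T}\,dy\succeq K^{-1}I_d$. A *model* is a choice of $p$, $X\in\mathcal M(q,K)$, $\beta$ and $g\in\mathcal G$.

Regard $\mathcal V_k(\theta)$ as a matrix, and define
$$
r_k(\theta)=\min_D\big\{\|\beta-\mathcal V_k(\theta)D\|^2+k^{-1}\|D\|^2\big\}.
$$
As $k$ grows, $r_k(\theta)$ decreases to the squared distance from $\beta$ to $\overline{V(\theta)}$. The penalty makes the approximation stable under sampling error.

**Theorem 2.** *For every $\epsilon>0$, the supremum of $\nu\{\theta:r_k(\theta)>\epsilon\}$ over all models tends to zero as $k\to\infty$.*

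*Proof.* Otherwise there are $\delta>0$ and models indexed by $i$ with $\nu\{r_i^{(i)}>\epsilon\}\ge\delta$. In each model, take the vectors $u_1,u_2,\dots$ orthonormal, and take $S_1,S_2,\dots$ to be an Auerbach basis for the operator norm. Pad both lists with zeros to length $q$. Then these vectors and operators have norm at most one, and the coordinates of $(\mu_W,\Sigma_W)$ lie in $[-K,K]^{2q}$.

Along a subsequence, the laws of these coordinates converge weakly, the links converge to some $g\in\mathcal G$, and the inner product of every pair of words converges. The limiting inner products define a Hilbert space $\mathcal H$ spanned by the words. Prefixing a word by $S_j$ defines a symmetric contraction on $\mathcal H$, since this is true in each model. The bounds (2) pass to every point in the support of the limiting coordinate law. We thus obtain a process in $\mathcal M(q,K)$ on $\mathcal H$, with an orthonormal $\beta$ and a regular link.

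Fix $k$ and $\theta$. By (4), the coefficients in Lemma 1(i) depend continuously on the link, the coordinate law and finitely many inner products of words. Also, $r_k$ is a continuous function of the Gram matrix of $(\beta,\mathcal V_k)$. Hence $r_k^{(i)}(\theta)\to r_k^{(\infty)}(\theta)$. Monotonicity in $k$ and the reverse Fatou lemma give $\nu\{r_k^{(\infty)}\ge\epsilon\}\ge\delta$ for every $k$. This contradicts Theorem 1. ∎

Thus a space of bounded dimension nearly contains the central subspace. Our main result turns this into an estimator.

**Theorem 3.** *Fix $q,K,\mathcal G,\nu$ as above, and $\delta>0$. There are a constant $C$ and an estimator $\widehat B$, both depending only on these, with the following property. For every model there is a set $\Theta_0$ with $\nu(\Theta_0)\ge1-\delta$ such that, for $\theta\in\Theta_0$ and $n$ independent observations from (1),*
$$
\Pr\big\{\|P_{\widehat B}-P_\beta\|\le C(p/n)^{1/2}\big\}\ge1-\delta .
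$$
*The estimator uses at most $C(n^2+np)$ arithmetic operations and evaluations of fixed functions.*

This is the parametric order, as for logistic regression with a normal predictor. Two further lemmas are needed, one to select a starting value and one to refine it. In both, $\theta$ lies in a fixed compact set $\Theta_1\subset\Theta$, and the constants depend only on $q,K,\mathcal G,\Theta_1$.

For a finite partition $\mathcal P$ of $\mathbb R^d$ and an orthonormal $p\times d$ matrix $B$, let
$$
\mathcal R(B)=E\big\|g(a+AT)-E\{g(a+AT)\mid\text{cell of }B^{\mathsf T}X\}\big\|^2 .
$$
This differs by a constant from the within-cell variance of $h(Y)$.

**Lemma 4.** *For every $\epsilon_1>0$ there are $\mathcal P$ and $c,\epsilon_2>0$ such that $\mathcal R(B)\ge c$ if $\|P_B-P_\beta\|\ge\epsilon_1$, and $\mathcal R(B)\le c/2$ if $\|P_B-P_\beta\|\le\epsilon_2$.*

*Proof.* Put $G(t)=g(a+At)$. Let $\tilde T$ be a conditionally independent copy of $T$ given $(B^{\mathsf T}X,W)$. For any partition, $2\mathcal R(B)\ge E\|G(T)-G(\tilde T)\|^2$. Given $W$, the pair $(T,\tilde T)$ is normal, with bounded parameters and uniformly nondegenerate marginals. In the first case, $\operatorname{var}(T\mid B^{\mathsf T}X,W)$ has trace at least $\epsilon_1^2/(2K)$. The expectation given $W$ is then positive, for otherwise $G$ would be constant along the range of this matrix. It is continuous in $G$ and the normal parameters, which range over compact sets. This gives $c$.

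In the second case, $B$ is close to $\beta O$ for some orthogonal $O$. By compactness, the functions $t\mapsto G(Ot)$ can be approximated in mean square, uniformly, by bounded functions with a common Lipschitz constant. Take $\mathcal P$ to consist of small cubes and the complement of a large cube. Then take $\epsilon_2$ small. ∎

Given an orthonormal $B_0$, let
$$
\mathcal B=\{B:B_0^{\mathsf T}B=I_d,\ \|B-B_0\|\le\epsilon_0\},\qquad B_*=\beta(B_0^{\mathsf T}\beta)^{-1},
$$
where $\epsilon_0\le1/2$. Let $f_B$ be the density of $B^{\mathsf T}X$, and put $e_B(t)=f_B(t)E(X\mid B^{\mathsf T}X=t)$. For smooth, compactly supported $\psi:\mathbb R^d\to\mathbb R^{H\times d}$, define
$$
\Gamma_\psi(B)=E\big[\{f_B(B^{\mathsf T}X)X-e_B(B^{\mathsf T}X)\}\,h(Y)^{\mathsf T}\psi(B^{\mathsf T}X)\big].
$$
This is an estimating function of the type in Ma and Zhu (2012). Its density weight, as in Powell, Stock and Stoker (1989), allows estimation without a mixture fit. From $m\ge2$ observations, set
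$$
\widehat\Gamma_\psi(B)=\frac1{m(m-1)}\sum_{i\ne l}\mathcal K_b\{B^{\mathsf T}(X_i-X_l)\}\,(X_i-X_l)\,h(Y_i)^{\mathsf T}\psi(B^{\mathsf T}X_i).
$$
Here $b=m^{-1/d}$ and $\mathcal K_b=b^{-d}\mathcal K(\cdot/b)$. The kernel $\mathcal K$ is bounded and compactly supported, has integral one, and has vanishing moments of orders $1,\dots,d-1$.

**Lemma 5.** *There are a finite set $\Psi$ and constants $\epsilon_0,c,C>0$ such that the following hold whenever $B_*\in\mathcal B$.*

*(i) For all $\psi\in\Psi$ and $B\in\mathcal B$, we have $\|\Gamma_\psi(B)\|\le C\|B-B_*\|$ and $E\|\widehat\Gamma_\psi(B)-\Gamma_\psi(B)\|^2\le Cp/m$.*

*(ii) Some $\psi\in\Psi$ satisfies $\langle B-B_*,\Gamma_\psi(B)\rangle\le-c\|B-B_*\|^2$ for all $B\in\mathcal B$.*

*Proof.* With $f_{W,B}$ the density of $B^{\mathsf T}X$ given $W$,
$$
e_B(t)=E\big[f_{W,B}(t)\{\mu_W+\Sigma_WB(B^{\mathsf T}\Sigma_WB)^{-1}(t-B^{\mathsf T}\mu_W)\}\big].
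$$
This is the conditional mean formula of Luo and Guo (2023, Lemma 2). It shows that the derivatives of $f_B$ and $e_B$ in $(t,B)$, of each fixed order, have bounds free of $p$. In directional derivatives of $\langle D,\Gamma_\psi(B)\rangle$, the predictor enters through boundedly many linear combinations. So the first two derivatives of $\Gamma_\psi$ also have bounds free of $p$. Since $\Gamma_\psi(B_*)=0$, the first claim of (i) follows.

The bias of $\widehat\Gamma_\psi$ comes from convolving $f_B$ and $e_B$ with $\mathcal K_b$, and is $O(b^d)$. We have $E(\|X\|^2\mid B^{\mathsf T}X=t)\le C(p+\|t\|^2)$. Hence a summand has second moment $O(pb^{-d})$, and its conditional mean given either observation has second moment $O(p)$. The variance of the U-statistic is thus $O\{p/m+p/(m^2b^d)\}=O(p/m)$. This proves (i) for any fixed finite $\Psi$.

For (ii), write $E\{h(Y)\mid X\}=G(B_*^{\mathsf T}X)$, and let $\psi_j\in\mathbb R^d$ be the rows of $\psi$. For $\Delta$ with $B_0^{\mathsf T}\Delta=0$, put
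$$
M_\Delta(t)=f_{B_*}(t)^2\operatorname{var}(\Delta^{\mathsf T}X\mid B_*^{\mathsf T}X=t).
$$
Replacing $h(Y)$ by $G(B_*^{\mathsf T}X)-G(B^{\mathsf T}X)$ does not change $\Gamma_\psi(B)$. For smooth $G$, differentiation at $B_*$ therefore gives
$$
-\langle\Delta,\Gamma'_\psi(B_*)\Delta\rangle=\sum_j\int\psi_j^{\mathsf T}M_\Delta\nabla G_j=-\sum_j\int G_j\operatorname{div}(M_\Delta\psi_j). \tag{13}
$$
The outer expressions are continuous in $G$, so (13) holds for bounded measurable $G$ with a distributional gradient.

On compact sets, $M_\Delta$ has $C^1$ norm $O(\|\Delta\|^2)$, and $M_\Delta\succeq c\Delta^{\mathsf T}\Delta$. The lower bound holds because $v\perp\mathcal S(B_0)$ implies $\|P_\beta v\|\le\|v\|/2$, and hence $\operatorname{var}(v^{\mathsf T}X\mid T)\ge3\|v\|^2/(4K)$.

The link $G$ is regular. Take regular points $t_1,\dots,t_d$ with independent normals $\mathsf n_l$, belonging to coordinates $j_l$. Let $\chi_l$ be a smooth bump of radius $s$ at $t_l$. By (3), we can scale it so that the measure $\chi_l\nabla G_{j_l}$ has bounded total variation and total mass tending to $\mathsf n_l$ as $s\to0$. The scale factor is of order $s^{-d}$ at a smooth point and $s^{1-d}$ at a jump. With $\psi_j=\sum_{l:j_l=j}\chi_l\mathsf n_l$, expression (13) equals
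$$
\sum_l\mathsf n_l^{\mathsf T}M_\Delta(t_l)\mathsf n_l+o(1)\|\Delta\|^2 ,
$$
uniformly in the mixture and in $\Delta$. For small fixed $s$, this is at least $c\|\Delta\|^2$.

By the last expression in (13), the same $\psi$ works in an $L^1_{\rm loc}$ neighborhood of $G$. The possible $G$ form a compact class of regular links, so finitely many $\psi$ suffice. Finally, choose $\epsilon_0$ small enough to absorb the second-order Taylor remainder. ∎

The estimator uses one quarter of the sample for each of four steps.

1. Compute (5) for $k$ rounds by sample means, with a fresh batch in each round. Let $\widehat V$ be the span of the resulting vectors.
2. Over a finite net of orthonormal $d$-frames in $\widehat V$, choose $B_0$ to minimize the within-cell sum of squares of $h(Y)$, using $\mathcal P$.
3. For each $\psi\in\Psi$, start at $B_0$ and let $B_{i+1}$ be the projection of $B_i+\tau\widehat\Gamma_\psi(B_i)$ onto the convex set $\mathcal B$. Use fresh batches of sizes $m_i=\lceil2\lambda^{-i}\rceil$ for as long as the data allow.
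4. Among the $|\Psi|$ final iterates, return one that minimizes $\max_{\psi\in\Psi}\|\widehat\Gamma_\psi(B)\|$.

If a step cannot be carried out, return an arbitrary frame. The constants $k$, $\tau$ and $\lambda<1$ are chosen in the proof.

*Proof of Theorem 3.* Since the error is bounded, we may assume $n\ge C_0p$ for a large constant $C_0$. Choose $\Theta_1$ with $\nu(\Theta_1)\ge1-\delta/2$, and take $\Psi$ and $\epsilon_0$ from Lemma 5. Choose $\epsilon_1$ so that $\|P_{B_0}-P_\beta\|<\epsilon_1$ implies $B_*\in\mathcal B$. Take $\mathcal P$ and $\epsilon_2$ from Lemma 4. By Theorem 2, choose $k$ so that $r_k^{1/2}$ is at most a small multiple of $\epsilon_2$ outside a set of $\nu$-measure $\delta/2$. Let $\Theta_0$ be $\Theta_1$ with this set removed.

The maps in (5) are multilinear, with norms free of $p$. At bounded arguments, their sample versions have mean squared error $O(p/n)$. By induction over the $k$ rounds, all computed vectors are within $C(p/n)^{1/2}$ of their targets with probability $1-\delta/4$. The minimizer defining $r_k$ has $\|D\|^2\le kr_k$. So for large $C_0$, a net of small fixed mesh in Step 2 contains a frame with $\|P_B-P_\beta\|\le\epsilon_2$.

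This net has bounded size, because $\widehat V$ has bounded dimension. Each empirical within-cell variance has error $O_P(n^{-1/2})$, since $h$ is bounded and $\mathcal P$ is finite. Lemma 4 gives $B_*\in\mathcal B$, except with further probability $\delta/4$.

Condition on this event and take $\psi$ from Lemma 5(ii). For small $\tau$ there is $\lambda\in(0,1)$ such that, on $\mathcal B$,
$$
\|B+\tau\Gamma_\psi(B)-B_*\|^2\le(1-2c\tau+C^2\tau^2)\|B-B_*\|^2\le\lambda^2\|B-B_*\|^2 .
$$
Projection onto $\mathcal B$ does not increase the distance to $B_*$. Hence
$$
E\|B_{i+1}-B_*\|\le\lambda E\|B_i-B_*\|+Cp^{1/2}\lambda^{i/2},
$$
and so $E\|B_i-B_*\|\le C'p^{1/2}\lambda^{i/2}$. The last batch has size of order $n$. Thus one candidate in Step 4 has expected error $O\{(p/n)^{1/2}\}$.

By Lemma 5, $\max_\psi\|\Gamma_\psi(B)\|$ lies between $c\|B-B_*\|$ and $C\|B-B_*\|$ on $\mathcal B$. At each of the boundedly many candidates it is estimated with expected error $O\{(p/n)^{1/2}\}$. The selected candidate therefore has expected error of the same order. Markov's inequality and the bound $\|P_B-P_\beta\|\le C\|B-B_*\|$ give the claim.

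Steps 1 and 2 cost $O(np)$. Each $\widehat\Gamma_\psi$ is a weighted sum of the $X_i$, with weights computable in $O(m^2+mp)$ operations. The total cost is $O(n^2+np)$. ∎

## 5. The exceptional set

One might hope to dispense with generic $A$ by assuming that SIR is exhaustive within the clusters, or by randomizing only the intercept. The next result shows that even both together are insufficient.

A *statistical query algorithm* with tolerance $\tau$ adaptively chooses functions $\phi(x,y)\in[-1,1]$ and receives $E\phi(X,Y)$ up to an adversarial error $\tau$. This models the use of sample means from about $\tau^{-2}$ observations. The construction follows the hidden-direction method of Diakonikolas, Kane and Stewart (2017), and the counting argument is that of Feldman et al. (2017). The added point is that one mixture works for all intercepts.

**Theorem 4.** *Let $k\ge3$. There are $A>0$ and a variable $M$ with at most $3k+2$ values such that the following holds. For a unit vector $\beta$ and any $a\in\mathbb R$, let*
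$$
X\mid M\sim N(M\beta,\Sigma),\qquad \Sigma=I_p-\tfrac12\beta\beta^{\mathsf T},\qquad Y\in\{-1,1\},\qquad E(Y\mid X)=\cos(a+A\beta^{\mathsf T}X).
$$

*(i) The within-cluster vectors $b_M=\Sigma^{-1}\operatorname{cov}(X,Y\mid M)$ satisfy $E(b_Mb_M^{\mathsf T})=\frac12A^2e^{-A^2/2}\beta\beta^{\mathsf T}$.*

*(ii) For each $\epsilon\in(0,1)$ there is $c>0$ such that, for large $p$, every deterministic statistical query algorithm with tolerance $p^{-k/4+\epsilon}$ that always returns a unit vector with $|\widehat\beta^{\mathsf T}\beta|\ge1/2$ makes at least $\exp(p^c)$ queries in the worst case.*

*Proof.* Let $M_1$ be a sum of $k$ independent uniform variables on $[-\pi/A,\pi/A]$. Its characteristic function has zeros of order $k$ at $A$ and $2A$. For large $A$, there is an independent $M_2$ such that $M_1+M_2$ has the first $k-1$ moments of $N(0,1/2)$. Indeed, the moments required of $M_2$ tend to those of $N(0,1/2)$, which are interior to the moment space.

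By Richter (1957), the integrals of $N$ integrable functions against a measure are reproduced by a measure with at most $N$ atoms. Apply this to the law of $M_1+M_2$ and the functions
$$
x^l,\quad x^l\cos Ax,\quad x^l\sin Ax\quad(0\le l<k),\qquad \cos2Ax,\quad \sin2Ax .
$$
This defines $M$. Then $T=\beta^{\mathsf T}X$ has the first $k-1$ standard normal moments, and $E(T^le^{\mathrm iAT})=0$ for $l<k$. Stein's identity gives $b_M=-Ae^{-A^2/4}\sin(a+AM)\beta$. Since $Ee^{2\mathrm iAM}=0$, part (i) follows.

Under $P_0$, let $X$ be standard normal and $Y$ an independent random sign. With $f$ the density of $T$, the likelihood ratio is
$$
L_\beta(x,y)=\frac{f(t)}{\varphi(t)}\{1+y\cos(a+At)\},\qquad t=\beta^{\mathsf T}x .
$$
Its squared $L^2(P_0)$ norm is at most $\chi=4\int f^2/\varphi<\infty$. For each $y$, the Hermite expansion of $L_\beta-1$ has no terms of degree below $k$. Hence
$$
|E_0(L_u-1)(L_v-1)|\le\chi|u^{\mathsf T}v|^k .
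$$

Independent uniform draws from the sphere provide $\exp(c'p^{2\epsilon/k})$ unit vectors with pairwise $|u^{\mathsf T}v|\le p^{-1/2+\epsilon/k}$. For large $p$, the correlations above are at most $\tau^2/2$, where $\tau=p^{-k/4+\epsilon}$. Answer every query $\phi$ by $E_0\phi$. Suppose this answer is invalid for $N$ of the vectors. By the Cauchy–Schwarz inequality, with suitable signs,
$$
N^2\tau^2\le E_0\Big\{\sum\pm(L_u-1)\Big\}^2\le N\chi+N^2\tau^2/2 ,
$$
so $N\le2\chi/\tau^2$. The same calculation in $\mathbb R^p$ shows that one output has $|\widehat\beta^{\mathsf T}u|\ge1/2$ for at most eight of the vectors. The algorithm must eliminate all the others, which proves (ii). ∎

Queries involving only $X$ are covered by this bound, so the mixture is hard to fit from $X$ alone, whatever the link. Yet it belongs to $\mathcal M(q,K)$ with $q$ and $K$ free of $p$. By Theorem 3, an arbitrarily small random change of $(a,A)$, of size independent of $p$, makes $\beta$ estimable from $O(p)$ observations with high probability.

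## 6. Discussion

Under the normal mixtures and regular links considered here, failure of coverage is confined to a null set of affine parametrizations, once inverse regression is iterated. The mixture enters through the structure it gives to conditional moments. Its parameters and cluster labels are never estimated. This establishes, for the iterated procedure and uniformly in $p$, the kind of Bayesian exhaustiveness that Luo and Guo (2023) anticipated, with no need for many clusters.

The main limitation is that Theorem 2 rests on compactness. It gives no explicit bound on the number of rounds or on $C$, and both may be very large. The set $\Theta_0$ also depends on the model. Theorem 3 therefore settles the dependence on $p$ and $n$, but it is not a tuning rule, and we make no claim about performance in small samples. We have not treated sparse subspaces with $p>n$, or means that diverge with $p$.

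Two questions remain open. Lemma 2 holds for every measurable link that is not constant along a direction, and we do not know whether Theorem 1 does. The proof of Lemma 2 uses the finite-dimensional span of the cluster parameters, and we do not know whether generic coverage survives without it.
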